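# Byzantine Topology Hiding by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a peer-to-peer network, the communication graph can be as sensitive as the data. Topology-hiding computation asks that a coalition learn nothing about this graph beyond its own neighborhoods. We settle when this is unconditionally possible against corrupted users who deviate arbitrarily. With $n\ge3$ users, of whom $t$ are Byzantine, every function can be computed with guaranteed output on a secret graph if and only if $n\ge 3t+1$ and every candidate graph is $(2t+1)$-connected. The same conditions are needed when the graph is public. Our protocol uses no setup and no computational assumption, and the adversary's view has exactly the same law on any two such graphs that agree on its neighborhoods. The construction runs noisy token walks on all possible graphs and combines them so that the effect of every walk the adversary can tamper with cancels. The result is about feasibility: communication is logarithmic in the inverse error but, for fixed $t$, doubly exponential in a polynomial of $n$.

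## 1 INTRODUCTION

Decentralized protocols often run over graphs whose edges record friendship, trust or physical proximity. Ordinary secure computation protects inputs and treats this graph as public. *Topology-hiding computation* (Moran et al., 2015) protects the graph too. Each user starts out knowing only its neighbors, and no coalition should learn more than its outputs reveal.

This is especially difficult when users misbehave, because an attack is also a measurement. A corrupted user can spoil a message while an accomplice watches for the effect, and the outcome says something about the paths between them. Correcting the error at its destination does not help if the accomplice is the destination. Security against arbitrary deviations has therefore remained a basic open problem of the area.

**Related work.** On a public graph, unconditional secure computation against $t$ Byzantine users is possible exactly when $n\ge3t+1$ and the graph is $(2t+1)$-connected (Pease et al., 1980; Dolev, 1982; Ben-Or et al., 1988; Dolev et al., 1993). Secret graphs were first studied by Hinkelmann and Jakoby (2007). Under cryptographic assumptions, semi-honest adversaries can be handled on all connected graphs (Akavia et al., 2017).

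Beyond the semi-honest model, Moran et al. (2015) showed that even crashes force leakage on general graphs, and gave a crash-tolerant protocol for restricted graphs and coalitions. Ball et al. (2018) tolerate crashes using secure hardware. LaVigne et al. (2018) tolerate crashes and adversarial coins under standard assumptions. These last two protocols are efficient and work on all connected graphs, but they leak a small, non-negligible amount of information about the topology.

Published unconditional protocols are semi-honest. They cover one corruption on cycles (Ball et al., 2019), on 2-connected graphs (Ball et al., 2020) and on certain subgraphs of wheels, and several corruptions on friendship graphs (Banoun et al., 2024). We know of no earlier protocol for general well-connected graphs that withstands even one Byzantine user without setup or leakage, at any cost.

Token walks also appear outside this literature. For private data analysis, Cyffers and Bellet (2022) let a token walk through the network and collect noisy contributions. Their key observation is that a coalition sees the token only when it returns, so whatever honest users add in between is visible only in aggregate. They gain further privacy by keeping the token's path secret. Our relays (Section 3) borrow the token-walk form and have a similar aggregation property.

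**Our contributions.** We prove that *the conditions for Byzantine secure computation on a public graph also suffice on a secret one* (Theorems 2 and 3).

The main step is a noisy one-bit channel between any two users (Theorem 1). A token walk is run on every guess of the graph. By the aggregation property, the adversary's whole effect on walk $i$ is a single number $e_i\in\{-1,0,1\}$. The walks are combined by secret random choices, arranged so that, between honest endpoints, these numbers matter only through $\prod_i(1+e_i)$. A walk on the honest subgraph has $e_i=-1$. The product therefore vanishes under every attack, although no honest user knows which walk is responsible. A tree of short walks at each endpoint extends the cancellation to corrupted senders and receivers.

Several ingredients have precedents. Ball et al. (2020) run many secret-sharing instances, of which only a lucky one need deliver. Inclusion–exclusion over routes is classical in network reliability (Satyanarayana and Prabhakar, 1978). Signed mixtures of local strategies are known to simulate non-signaling correlations (Al-Safi and Short, 2013). Our calculation is a Fourier expansion of a factor graph, in the spirit of Forney (2001). The construction that makes the cancellation exact for all coalitions at once is, to our knowledge, new.

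**Paper outline.** Section 2 sets up the model. Section 3 analyzes a single walk and explains why it is not enough. Section 4 gives the channel and the main theorems, and Section 5 lists open questions. Full proofs are in the appendix.

## 2 TOPOLOGY HIDING AND GATE MODEL

The set of users $V=\{1,\dots,n\}$ and a threshold $t\ge1$ are public. Users communicate in synchronous rounds over private channels, which are the edges of an undirected graph $G$ on $V$. Each user knows the labels of its neighbors. A graph is *$k$-connected* if it has more than $k$ vertices and stays connected after the removal of fewer than $k$ of them. We call $G$ *admissible* if $n\ge3t+1$ and $G$ is $(2t+1)$-connected.

The adversary controls a fixed set $C$ of at most $t$ users, and the others are *honest*. It is computationally unbounded and deviates arbitrarily. It is also rushing: it sees the messages addressed to $C$ in a round before sending its own. We write $G\equiv_C G'$ if every user of $C$ has the same neighbors in $G$ and $G'$.

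**Security.** Let $f$ map $n$ inputs from finite sets to $n$ outputs, possibly using finitely many fair coins. In the *ideal execution*, a simulator receives the inputs and neighborhoods of $C$ and chooses replacement inputs for $C$. A trusted party then evaluates $f$ and delivers all outputs. The simulator cannot abort.

**Definition 1 (Byzantine topology hiding).** A protocol for $f$ is *$(t,\delta)$-secure* on a class $\mathcal G$ of graphs if every adversary has a simulator with the following property. For all $G\in\mathcal G$ and all inputs, the pair (adversary's view, honest outputs) in the real execution is within total variation distance $\delta$ of the pair (simulator's output, honest outputs) in the ideal execution.

**Gates and kernels.** We describe protocols as networks of *gates*. A gate is a procedure run by one user with its own independent coins. A *wire* carries one sign in $\{\pm1\}$ from one gate to another at a publicly fixed time. A wire between different users exists only if they are adjacent. Missing or malformed messages are read as $+1$.

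Suppose that a gate writes $k$ wires, and let $z$ assign signs to all its wires. The gate's *density* $F(z)$ is $2^k$ times the probability that it writes the values in $z$ when it is fed the values in $z$.

A wire is *internal* if it joins two honest gates. The other wires of honest gates, including external inputs and outputs, are *boundary* wires. The *kernel* is the following function of the boundary values:
$$T_{G,C}=\mathbb E\prod_{\text{honest gates }g}F_g ,$$
where the expectation is over independent uniform signs on the internal wires.

**Lemma 1.** Fix the external inputs and the adversary's coins. Let $k$ be the number of boundary wires written by honest gates. Boundary values $z$ occur with probability $2^{-k}T_{G,C}(z)$ if they are consistent with the inputs and the adversary's strategy, and with probability $0$ otherwise. The kernel of several runs with disjoint gates and wires is the product of their kernels.

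*Proof.* Apply the chain rule in time order to a full assignment of the wires, and group the factors by gate. The adversary contributes an indicator that depends only on boundary values. Summing over the internal wires gives the formula. For disjoint runs, this sum factorizes. ∎

Equal kernels thus give the same joint law of view and honest outputs under every attack.

## 3 WALK ON A GUESSED GRAPH

### 3.1 Relays

A *relay* $\rho$ is specified by a connected graph $Q$ on at least two labels of $V$, a sign $\sigma$, and a set of *terminals*. The graph $Q$ is a public guess and need not be a subgraph of $G$. Each user of $Q$ runs one gate for $\rho$. A terminal is a wire joining such a gate to another gate of the same user, who *holds* it. Each terminal is an input or an output of the relay. There is at least one output, and the first output in a fixed order is called *final*.

Fix a closed walk $u_0,u_1,\dots,u_\ell=u_0$ that crosses each edge of $Q$ twice and starts at the holder of the final terminal. Then $\ell\le n^2$. A user *accepts* $\rho$ if all its neighbors in $Q$ are neighbors in $G$, and *rejects* it otherwise. It does not announce this decision.

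> **Algorithm 1: Relay.**
> 1. Each user reads its input terminals and writes independent uniform signs on its non-final output terminals. User $u_0$ sets the token to $\tau=\sigma$.
> 2. For $k=0,\dots,\ell$, user $u_k$ updates the token.
>    - If it rejects, it sets $\tau$ to a fresh uniform sign.
>    - If it accepts and this is not its last visit, it multiplies $\tau$ by a fresh uniform sign.
>    - If it accepts and this is its last visit, it multiplies $\tau$ by the signs it drew at earlier visits and by all its non-final terminals.
>
>    If $k<\ell$ and $u_{k+1}$ is its neighbor in $G$, it then sends $\tau$ to $u_{k+1}$.
> 3. User $u_0$ writes $\tau$ on the final terminal.

The next lemma is an exact form of aggregation between visits (see Appendix A for the proof).

**Lemma 2.** Averaging the product of the densities of the honest gates of $\rho$ over its internal token wires gives
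$$\prod_{K}\Big(1+e_{\rho,K}\prod_{\text{terminals }y\text{ held in }K}y\Big),\tag{1}$$
where $K$ ranges over the components of $Q-C$. If some member of $K$ rejects, then $e_{\rho,K}=0$. Otherwise $e_{\rho,K}$ is the product of the token wires between $K$ and $C$, multiplied by $\sigma$ if $u_0\in K$.

We write $e_\rho=\prod_K e_{\rho,K}$. A relay is *clean* if $Q$ is a subgraph of $G-C$. A clean relay has $e_\rho=\sigma$, whatever the adversary does.

### 3.2 Discussion

A sender could transmit its message through one relay for every $(t+1)$-connected guess $Q$. On an admissible graph, the guess $G-C$ is among them and is clean. However, a corrupted receiver would see which guesses deliver. Merging the results does not obviously help, since the adversary can spoil selected guesses and watch whether the merged signal weakens.

We need a way of merging that is unaffected by the other guesses as soon as one is clean. The merging must also be done by honest users, although nobody knows who they are.

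## 4 WALKS ON ALL GRAPHS

### 4.1 Sending One Bit

Fix a sender $s$ and a receiver $d\ne s$. All objects below are public and depend only on $(n,t,s,d)$.

**Ports and fans.** We define two disjoint trees, one for $s$ and one for $d$, whose layers alternate between *ports* and *fans*. Each port $\omega$ has an *owner* in $V$. Its *trail* $A(\omega)$ is the set of owners of $\omega$ and of the ports above it, and its *level* is $|A(\omega)|$. The two roots are ports owned by $s$ and $d$. Ports of level $t+1$ are *leaves*.

Let $\omega$ be a non-leaf port. Given a graph $Q$ on a subset of $V$, call its vertices outside $A(\omega)$ *exits*. Below $\omega$ we place one fan for each connected graph $Q$ that contains the owner of $\omega$ and satisfies:

- **(F1)** no edge of $Q$ joins two exits;
- **(F2)** for every $D\subseteq V$ with $|D|\le t$, every component of $Q-D$ contains an exit.

Below the fan we place one child port for each exit, owned by that exit. The fan is a relay on $Q$ with sign $+1$. It has one terminal leading to $\omega$ and one leading to each child, each held by the owner of the port concerned.

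**Towers and routes.** A *tower* is obtained by choosing one fan below a root, then one fan below each child of that fan, and so on down to the leaves. A *route* consists of a tower of $s$, a tower of $d$, and a $(t+1)$-connected graph $Q$ on a subset of $V$ that contains the owners of all leaves of both towers. The route is a relay on $Q$ with sign $-1$, and it has one terminal leading to each of these leaves.

Signs flow away from the root in the tree of $s$, then through the routes, then towards the root in the tree of $d$. This determines which terminals are inputs. Each fan is run once, however many towers contain it.

**Port gates.** Each port $\omega$ is a gate run by its owner. Its *upper wire* $x_\omega$ is its terminal with the fan above it. For a root, the upper wire is the external input or output. The *options* of $\omega$ are the fans directly below it or, for a leaf, the routes that contain it. For each option $\rho$, the port has a *lower wire* $y_{\rho,\omega}$, which is its terminal with $\rho$.

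A port has at most $2^{n^2}$ fans, and a tower has at most $n^t$ non-leaf ports. Hence every port has at most $M=2^{3n^{t+2}}$ options. Define
$$\eta_{t+1}=2^{-M},\qquad \eta_j=\big(\eta_{j+1}^{\,n}/2\big)^{M}\quad(1\le j\le t).$$
Set $\kappa_\rho=1$ for a route, and $\kappa_\rho=\eta_{j+1}^{-k}$ for a fan with $k$ exits below a port of level $j$. For a port of level $j$, let
$$\phi_\omega(y)=\eta_j\Big(\prod_{\text{options }\rho}(1+\kappa_\rho\,y_{\rho,\omega})-1\Big).\tag{2}$$
This multilinear polynomial has no constant term. Its coefficients are positive, and their sum is at most $\eta_j\prod_\rho 2\kappa_\rho\le1$. So $|\phi_\omega|\le1$ and $\phi_\omega$ has mean zero on uniform signs. The distributions below are therefore well defined.

> **Algorithm 2: Noisy channel from $s$ to $d$.**
> 1. User $s$ puts its message $m\in\{\pm1\}$ on the upper wire of its root.
> 2. For $j=1,\dots,t+1$: each port $\omega$ of level $j$ in the tree of $s$ reads $x_\omega$. If it has $k$ lower wires, it writes $y$ on them with probability $2^{-k}(1+x_\omega\phi_\omega(y))$. All options of these ports then run Algorithm 1 in parallel.
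> 3. For $j=t+1,\dots,1$: each port $\omega$ of level $j$ in the tree of $d$ reads its lower wires $y$ and writes $x_\omega$ with probability $\frac12(1+x_\omega\phi_\omega(y))$. If $j>1$, the fans directly above these ports then run Algorithm 1 in parallel.
> 4. User $d$ outputs $\hat m$, the negative of the upper wire of its root.

Each of the $2t+1$ layers of relays is allotted $n^2$ rounds. In both trees, a port has density $1+x_\omega\phi_\omega(y)$. Concretely, a port on the receiver's side secretly picks a set of options and forwards the product of their signs, or else forwards pure noise.

**Theorem 1.** Let $G$ be admissible and $|C|\le t$. The kernel of Algorithm 2 has the following properties.

1. If $G'$ is admissible and $G'\equiv_C G$, then $T_{G',C}=T_{G,C}$.
2. If $s,d\notin C$, then $T_{G,C}=1+\beta\,m\hat m$, where $\beta=\eta_1^2>0$.

*Sketch of proof.* Expanding the kernel leaves exactly one term for each set of routes, by (F2). Every route has a *twin*, which keeps the fans whose trail is entirely corrupted and is clean everywhere else. The twin exists because a trail of $t+1$ users contains an honest one. If a set of routes contains a route other than its twin, adding or removing that twin flips the sign of the corresponding term. What survives involves only fans with entirely corrupted trails. By (F1), these concern only edges that the adversary already knows. Appendix B gives the complete argument. ∎

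Between honest endpoints, the adversary thus receives uniform noise, and $\hat m=m$ with probability exactly $(1+\beta)/2$ under every attack.

### 4.2 General Computation

We use the following classical result (Ben-Or et al., 1988; see Asharov and Lindell, 2017, for a full proof, and Pease et al., 1980, for the broadcast subroutine). If $n\ge3t+1$, then every $f$ as in Section 2 has a protocol $\Pi$ that is $(t,0)$-secure on the complete graph. By padding, $\Pi$ has a fixed schedule, say with $b$ bits in $r$ rounds.

Given $\delta\in(0,1/2)$, let $R$ be the smallest odd integer that is at least $2\beta^{-2}\ln(b/\delta)$. The *compiled protocol* executes $\Pi$ round by round. Each bit is sent by $R$ independent runs of Algorithm 2, and the receiver takes the majority. All runs belonging to one round of $\Pi$ are executed in parallel.

**Theorem 2.** The compiled protocol is $(t,\delta)$-secure on the class of all admissible graphs. For any fixed inputs and adversary, the joint law of the adversary's view and the honest outputs is identical on any two admissible graphs $G\equiv_C G'$. The protocol takes $(2t+1)n^2r$ rounds and sends at most $2^{2^{n^{O(t)}}}\,b\log(b/\delta)$ bits.

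Combined with the classical lower bounds, this gives an exact characterization. Both theorems are proved in the appendix.

**Theorem 3.** Let $n\ge3$ and $t\ge1$, and let $\mathcal G$ be any class of graphs on $V$. The following are equivalent.

- (a) Every $f$ has a $(t,\delta)$-secure protocol on $\mathcal G$, for every $\delta>0$.
- (b) For every sender, broadcast of one bit has a $(t,\delta)$-secure protocol on $\mathcal G$, for some $\delta<1/3$.
- (c) Every graph in $\mathcal G$ is admissible.

**Remark 1.** Users may include their neighborhoods in their inputs, so $f$ can be a statistic of the graph as they report it. If $f$ is $(\varepsilon,\delta_0)$-differentially private, the adversary's view is $(\varepsilon,\delta_0+(1+e^\varepsilon)\delta)$-differentially private in each honest input, because the simulator only post-processes the output of $f$.

### 4.3 Discussion

The parameter $\delta$ accounts only for decoding errors between honest users. The graph is hidden exactly. This is consistent with the impossibility result of Moran et al. (2015), whose adversary disconnects the network.

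The cost comes from enumerating all routes and from the tiny bias $\beta$. It is polynomial in the security parameter on a network of fixed size, but far from practical. Theorem 2 tolerates stronger attacks than the protocols of Ball et al. (2018) and LaVigne et al. (2018), and it removes their assumptions and leakage. Those protocols remain preferable when efficiency is required or connectivity is low.

## 5 PERSPECTIVES

The main remaining question is whether Theorem 3 holds with communication polynomial in $n$, either unconditionally or under standard assumptions. Other natural extensions are to hide the set of participants and to allow adaptive corruptions. It would also be useful to know whether decoding errors can be avoided altogether.

## References

Akavia, A., LaVigne, R., and Moran, T. (2017). Topology-hiding computation on all graphs. *CRYPTO*.

Al-Safi, S. W. and Short, A. J. (2013). Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities. *Physical Review Letters*, 111.

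Asharov, G. and Lindell, Y. (2017). A full proof of the BGW protocol for perfectly secure multiparty computation. *Journal of Cryptology*, 30(1).

Ball, M., Boyle, E., Cohen, R., Kohl, L., Malkin, T., Meyer, P., and Moran, T. (2020). Topology-hiding communication from minimal assumptions. *TCC*. Also *Journal of Cryptology*, 36(4), 2023.

Ball, M., Boyle, E., Cohen, R., Malkin, T., and Moran, T. (2019). Is information-theoretic topology-hiding computation possible? *TCC*.

Ball, M., Boyle, E., Malkin, T., and Moran, T. (2018). Exploring the boundaries of topology-hiding computation. *EUROCRYPT*.

Banoun, D., Boyle, E., and Cohen, R. (2024). Information-theoretic topology-hiding broadcast: Wheels, stars, friendship, and beyond. *ITC*.

Ben-Or, M., Goldwasser, S., and Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*.

Cyffers, E. and Bellet, A. (2022). Privacy amplification by decentralization. *AISTATS*. arXiv:2012.05326.

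Dolev, D. (1982). The Byzantine generals strike again. *Journal of Algorithms*, 3(1).

Dolev, D., Dwork, C., Waarts, O., and Yung, M. (1993). Perfectly secure message transmission. *Journal of the ACM*, 40(1).

Fischer, M. J., Lynch, N. A., and Merritt, M. (1986). Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1).

Forney, G. D. (2001). Codes on graphs: Normal realizations. *IEEE Transactions on Information Theory*, 47(2).

Hinkelmann, M. and Jakoby, A. (2007). Communications in unknown networks: Preserving the secret of topology. *Theoretical Computer Science*, 384.

LaVigne, R., Liu-Zhang, C.-D., Maurer, U., Moran, T., Mularczyk, M., and Tschudi, D. (2018). Topology-hiding computation beyond semi-honest adversaries. *TCC*.

Moran, T., Orlov, I., and Richelson, S. (2015). Topology-hiding computation. *TCC*.

Pease, M., Shostak, R., and Lamport, L. (1980). Reaching agreement in the presence of faults. *Journal of the ACM*, 27(2).

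Satyanarayana, A. and Prabhakar, A. (1978). New topological formula and rapid algorithm for reliability analysis of complex networks. *IEEE Transactions on Reliability*, R-27(2).

## APPENDIX

### A Proof of Lemma 2 (A Single Relay)

A rejecting gate writes independent uniform signs, so its density is $1$.

Now let $u$ accept, so that all its wires exist. Every sign it writes is uniform given its past, except the one written at its last visit. That visit comes after everything $u$ reads. Let $\chi_u$ be the product of all wires of the gate.

At each visit, the incoming token times the outgoing token equals the multiplier that $u$ applied. The product of all its multipliers is the product of its non-final terminals. All incoming and outgoing tokens are wires, except the initial constant $\sigma$ at $u_0$; the last outgoing token of $u_0$ is the final terminal. The last write therefore enforces $\chi_u=\sigma_u$, where $\sigma_{u_0}=\sigma$ and $\sigma_u=1$ for $u\neq u_0$. The density is $1+\sigma_u\chi_u$.

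Expand the product of the honest densities as $\sum_Y\prod_{u\in Y}\sigma_u\chi_u$, where $Y$ ranges over sets of accepting honest users. Suppose that $u\in Y$ and that $v$ is an honest neighbor of $u$ in $Q$. Since $u$ accepts and the walk crosses every edge of $Q$, an internal token wire joins them. The term then averages to zero unless $v\in Y$.

Hence a surviving $Y$ is a union of components of $Q-C$, all of whose members accept. For such a $Y$, every internal token wire appears zero or two times. What remains is the corresponding term of (1). ∎

### B Proof of Theorem 1 (The Channel)

Fix an admissible $G$ and a set $C$ with $|C|\le t$. A port is *honest* if its owner is.

**Step 1: every honest non-leaf port has a clean fan.** Let the port have owner $u$ and trail $A$, so that $|A|\le t$. Let $A'$ be the component of $u$ in $G[A\setminus C]$. Let $Q$ consist of $A'$ and all edges of $G-C$ with an end in $A'$. Then $Q$ is connected and its vertices in $A$ are exactly $A'$. In particular, (F1) holds.

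To check (F2), let $|D|\le t$ and $a\in A'\setminus D$. The graph $G-C-D$ is connected and has at least $n-2t>|A|$ vertices. It therefore contains a path from $a$ to a vertex outside $A$. Up to its first vertex outside $A$, this path lies in $Q-D$. So every component of $Q-D$ contains an exit.

**Step 2: expansion of the kernel.** Fix the boundary values and apply Lemma 2 to every relay. The kernel becomes the average, over the terminals held by honest users, of the product of the expressions (1) and of the honest port densities $1+x_\omega\phi_\omega$.

Expand this product using (2). A term is described by the following choices.

- For each relay, each component of $Q-C$ is *off* or *on*, according to whether we take the first or second summand of its factor in (1).
- Each honest port is either *off* and contributes $1$, or is *on* and selects a nonempty set $O$ of options. At level $j$, it then contributes $\eta_jx_\omega\prod_{\rho\in O}\kappa_\rho y_{\rho,\omega}$.

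A term survives averaging exactly when each honest terminal appears at both of its ends or at neither. Equivalently, every honest port $\omega$ must satisfy two conditions:

- **(L)** it selects an option $\rho$ if and only if the component of $\rho$ containing its owner is on;
- **(U)** unless it is a root, it is on if and only if the component containing its owner in the fan above it is on.

The graph of a route is $(t+1)$-connected, so it has exactly one component after $C$ is removed. Let $\mathcal S$ be the set of routes whose component is on. Let $U(\mathcal S)$ be the set of ports and fans in the towers of these routes.

We claim that, for each $\mathcal S$, exactly one choice satisfies (L) and (U). In that choice:

- the components of a fan are on if and only if the fan is in $U(\mathcal S)$;
- an honest port selects exactly its options in $\mathcal S\cup U(\mathcal S)$, and so it is on if and only if it is in $U(\mathcal S)$.

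This choice satisfies both conditions, because a tower contains a child port exactly when it contains the fan above that port.

For uniqueness, we argue upwards from the leaves. At an honest leaf, (L) forces the stated selection. Now consider a fan whose honest children are as stated. By (F2) with $D=C$, each of its components contains the owner of an honest child. By (U), that component is on if and only if the child is in $U(\mathcal S)$, which holds if and only if the fan is. Once all fans below an honest port are as stated, (L) forces the selection of that port. This proves the claim.

It remains to collect the coefficients. Let $\rho$ be a fan below a port $\omega$ of level $j$, with $h$ honest children. Assign to $\rho$ the factors $\eta_{j+1}$ contributed by those children, and set
$$\xi_\rho=\begin{cases}e_\rho\,\eta_{j+1}^{h}\,\kappa_\rho&\text{if }\omega\text{ is honest},\\ e_\rho\,\eta_{j+1}^{h}&\text{otherwise.}\end{cases}$$
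Let $\xi_\star$ be the product of $\eta_1x_\omega$ over the honest roots $\omega$. Both roots lie in $U(\mathcal S)$ when $\mathcal S\neq\emptyset$, and the empty set contributes $1$. Therefore
$$T_{G,C}=1+\xi_\star(Z-1),\qquad Z=\sum_{\mathcal S}\ \prod_{i\in\mathcal S}e_i\prod_{\text{fans }\rho\in U(\mathcal S)}\xi_\rho ,\tag{3}$$
where $\mathcal S$ ranges over all sets of routes, including the empty one.

A clean fan has $e_\rho=1$, an honest parent port and only honest children. By the choice of $\kappa_\rho$, it has $\xi_\rho=1$.

**Step 3: twins.** Call a fan *captured* if the trail of its parent port is contained in $C$. A captured fan is not clean, since its graph contains the corrupted owner of that port. The *crown* of a pair of towers is the set of its captured fans. Let $\mathcal P$ be the set of all crowns. It depends on $C$ but not on $G$. For a route $i$, let $B_i$ be the set of non-clean fans in its towers. Then $B_i$ contains a member of $\mathcal P$, namely the crown of these towers.

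We claim that for each $P\in\mathcal P$ there is a route $i(P)$ with
$$B_{i(P)}=P\quad\text{and}\quad e_{i(P)}=-1.\tag{4}$$

Take a pair of towers with crown $P$. The trail of a leaf has $t+1$ elements, so every path from a root to a leaf contains an honest port. On each such path, the fans above the first honest port are captured, and the fans below it are not.

Keep the captured fans. Below each first honest port, regrow the tower using clean fans. Step 1 allows this at every level, because all children of a clean fan are honest. The non-clean fans of the new towers are exactly those of $P$, and all their leaves are honest.

The graph $G-C$ is $(t+1)$-connected and contains the owners of these leaves. Together with the new towers, it forms a clean route. This route has sign $-1$, which proves (4).

**Step 4: cancellation.** Consider the commutative real algebra with a basis element $X^B$ for each set $B$ of fans, and with product $X^BX^{B'}=X^{B\cup B'}$. Its unit is $X^\emptyset$. Let $L$ be the linear functional defined by $L(X^B)=\prod_{\rho\in B}\xi_\rho$. Since clean fans have $\xi_\rho=1$, the sum in (3) is
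$$Z=L\Big(\prod_{\text{routes }i}\big(1+e_iX^{B_i}\big)\Big).$$

By (4), the product contains a factor $1-X^P$ for each $P\in\mathcal P$, and these factors come from distinct routes. Any other route $i$ has $B_i\supseteq P$ for some $P\in\mathcal P$. Then $(1-X^P)X^{B_i}=0$, so
$$(1-X^P)\big(1+e_iX^{B_i}\big)=1-X^P .$$
All these other factors are absorbed, whatever the values $e_i$. We obtain
$$Z=L\Big(\prod_{P\in\mathcal P}\big(1-X^P\big)\Big).\tag{5}$$

**Step 5: conclusion.** The set of boundary wires is determined by the neighborhoods of $C$. Formula (5) involves $\xi_\rho$ only for captured fans.

In a captured fan, every vertex that is not an exit is corrupted. By (F1), all neighbors in $Q$ of an honest vertex are then corrupted. Whether that vertex accepts is therefore determined by the neighborhoods of $C$. By Lemma 2, $\xi_\rho$ is the same function of the boundary values on $G$ and on any admissible $G'\equiv_C G$. Equations (3) and (5) now give the first assertion.

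If $s,d\notin C$, then no fan is captured, so $\mathcal P=\{\emptyset\}$ and $Z=0$. The upper wires of the roots are $m$ and $-\hat m$, so $\xi_\star=-\eta_1^2m\hat m$. Hence $T_{G,C}=1+\eta_1^2m\hat m$. ∎

### C Proof of Theorem 2 (General Computation)

Fix an adversary $\mathcal A$, the inputs and an admissible $G$. Honest users retain only the output of each run of Algorithm 2. Condition on their states in $\Pi$ and on the view of $\mathcal A$ at the start of a round of $\Pi$. By Lemma 1, the joint law of the new view and the new channel outputs is determined by the kernels of the runs in that round. By Theorem 1, these kernels are the same on every admissible $G'\equiv_C G$. Induction on the rounds proves the assertion about identical laws.

To construct a simulator, let $G'$ be the first admissible graph with $G'\equiv_C G$, in a fixed order. It can be computed from the neighborhoods of $C$. We modify the real execution three times.

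1. Replace $G$ by $G'$. As just shown, the law does not change.
2. Replace each run between two honest users by a device that sends uniform signs to $C$, ignores the signs sent by $C$, and outputs $\hat m=m\zeta$, where $\zeta$ is a fresh sign of mean $\beta$. The device has kernel $1+\beta m\hat m$. By Lemma 1 and Theorem 1, the law does not change.
3. Deliver the true bit, in place of the majority, whenever both endpoints are honest. By Hoeffding's inequality and a union bound, the law changes by at most $b\,e^{-R\beta^2/2}\le\delta$ in total variation.

The resulting experiment is an execution of $\Pi$ on the complete graph against the following rushing adversary $\mathcal B$. In each round, $\mathcal B$ first receives the bits addressed to $C$. It then interacts with $\mathcal A$. For runs between honest users, it supplies uniform signs. For all other runs, it emulates the honest gates on $G'$. It has the inputs needed for this, since an honest sender in such a run is writing to $C$. Finally, for each bit from a corrupted sender to an honest receiver, $\mathcal B$ sends the majority of the emulated outputs.

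The adversary $\mathcal B$ depends on $G$ only through the neighborhoods of $C$, and its view determines the view of $\mathcal A$. The perfect simulator for $\mathcal B$ in $\Pi$ therefore yields a simulator for $\mathcal A$ with error at most $\delta$.

Each run takes $(2t+1)n^2$ rounds and sends $2^{n^{O(t)}}$ signs. The recursion for $\eta_j$ gives $\log_2(1/\eta_1)\le(2nM)^{t+1}=2^{n^{O(t)}}$. The stated costs follow from the choice of $R$. ∎

### D Proof of Theorem 3 (The Characterization)

Theorem 2 shows that (c) implies (a), and (a) clearly implies (b). That (b) implies (c) is classical. We recall the covering argument of Fischer et al. (1986), to make clear that it applies to randomized protocols with error.

Let $G\in\mathcal G$ be non-admissible. Take two copies $u^0,u^1$ of each user $u$. An edge $uv$ normally lifts to $u^0v^0$ and $u^1v^1$. If it is *crossed*, it lifts to $u^0v^1$ and $u^1v^0$. Run the broadcast protocol honestly on this double cover, giving copy $a$ of the sender the input $a$.

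Suppose that some set of copies induces a copy of $G-C$, with $|C|\le t$. An adversary controlling $C$ in $G$ can emulate all the remaining copies. The broadcast guarantees therefore hold for this set with probability at least $1-\delta$.

*Case $n\le3t$.* Split $V$ into nonempty sets $A,B,D$ of size at most $t$, choose a sender in $A$, and cross the edges between $B$ and $D$. Considering $A^0\cup B^0$ shows that $B^0$ outputs $0$. Considering $A^1\cup D^1$ shows that $D^1$ outputs $1$. Considering $B^0\cup D^1$ shows that these outputs agree. Each statement fails with probability at most $\delta$, so $\delta\ge1/3$.

*Case $n\ge3t+1$.* Now at most $2t$ vertices disconnect $G$. Partition $V$ into $A,B,C_1,C_2$, where $|C_1|,|C_2|\le t$ and the nonempty sets $A$ and $B$ have no edge between them. Choose a sender in $A$, and cross the edges between $B$ and $C_2$. Considering $A^0\cup C_1^0\cup B^0$ shows that $B^0$ outputs $0$. Considering $A^1\cup C_2^1\cup B^0$ shows that $B^0$ outputs $1$. Hence $\delta\ge1/2$.

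Both cases contradict (b). ∎
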